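# Trading Bits for Gradient Steps: Quantization, Sparsity and Retraining on Random Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining can repair a compressed model, but existing theory does not say how many gradient steps replace a bit of precision. We determine this trade-off exactly for a quadratic loss with Gaussian optimal weights and exact gradients. The Hessian has uniformly random eigenvectors and a bounded, atomless limiting spectrum, and the dimension tends to infinity first. Our formula gives the least error attainable with $b$ bits per weight and $t$ gradient evaluations, over all encoders and all adaptive retraining algorithms. At high precision, each step is worth a fixed number of bits, and gradient descent with a constant step size is optimal. At fixed precision, minimizing the loss after compression can be the wrong objective. For square Gaussian least squares, a loss-optimal checkpoint needs $\Omega(\varepsilon^{-1/3})$ steps to reach loss $\varepsilon$, whereas the best checkpoint of the same size needs $(1+o(1))\ln^2(1/\varepsilon)/(8b\ln 2)$. Sparsifying and then quantizing attains the latter count in polynomial time. We also bound from both sides the retraining needed to recover the original pruning masks from a quantized model.

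## 1 Introduction

Large models are often distributed in quantized form and sparsified later by the recipient. This order, $\mathbf Q\to\mathbf S$, has a known weakness: rounding destroys information that pruning needs (Harma et al., 2025).

Anonymous (n.d.) addresses the weakness with Quantization-Aware Sparsification (QAS), which computes the pruning mask from the original weights. The recipient does not have those weights, so that paper suggests undoing the rounding with a few gradient steps. It also suggests that the loss after compression indicates how much retraining will be needed. Neither suggestion is analyzed there.

Both lead to the same question. *Given $b$ bits per weight and $t$ gradient evaluations, how accurately can a trained model be recovered?* The bits need not describe a nearby weight vector. They could hold importance scores, a preconditioner, or instructions for the optimizer, and a lower bound must cover all of these uses.

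We answer the question for quadratic losses with Gaussian weights, a uniformly random Hessian eigenbasis and exact gradients, in the limit of large dimension. Within this model, our contributions are as follows.

- We give an exact formula for the optimal error, for every $b$, every $t$ and every bounded atomless spectrum (Theorem 1).
- We show that at high precision one gradient step is worth exactly $V=\sup_\eta\int-\log_2|1-\eta\lambda|\,d\mu(\lambda)$ bits per weight, when this is finite. Here $\mu$ is the spectrum. Gradient descent with a constant step size attains this rate (Theorem 2).
- We show that loss is not a proxy for retraining. A checkpoint with asymptotically optimal loss gains only a constant factor over training from scratch. When the spectral density follows a power law near zero, the error then decays only polynomially in $t$. Another checkpoint of the same size gives stretched-exponential decay, whose exponent we determine (Theorems 3 and 4).
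- We give a polynomial-time $\mathbf S\to\mathbf Q$ encoder that attains this exponent. Its checkpoint becomes sparser and more precise as $t$ grows (Theorem 5 and Corollary 6).
- We determine how well QAS masks can be recovered without the original weights, up to two bits per weight and a constant factor (Theorem 7).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the exact formula. Section 5 studies long retraining at a fixed bit budget, and Section 6 turns to sparsity. Full proofs are in the appendices.

## 2 Related Works

Harma et al. (2025), Anonymous (n.d.) and Kim et al. (2026) analyze the order of quantization and sparsification, but their theorems do not account for retraining. Brown et al. (2026) show empirically that fine-tuning after decompression permits much smaller checkpoints.

The closest theory covers the two boundary cases of our problem. For $t=0$, Harbuzova et al. (2026) derive the distortion of a random codebook when the decoder does not know the Hessian. For $b=0$, Nemirovsky (1992) determines the worst-case oracle complexity of quadratics, and Pedregosa & Scieur (2020) find the optimal polynomial method for a given spectrum. Theorem 1 recovers the first and the last of these formulas. To our knowledge, the case $b,t>0$ has not been characterized. In information theory, decoders that pay to acquire side information were studied for memoryless models by Permuter & Weissman (2011).

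Several of our tools are known.

- Chewi et al. (2023) reduce adaptive matrix–vector algorithms to block Krylov methods. We prove the version we need by revealing a Haar matrix gradually, as in Lu (2021).
- Our random coding argument uses the standard exponential tilt (Dembo & Kontoyiannis, 2002).
- The arcsine identity behind Theorem 2(iii) also drives acceleration by random step sizes (Altschuler & Parrilo, 2024). Constrained logarithmic potentials appear in the analysis of conjugate gradients by Beckermann & Kuijlaars (2001).
- Removing the slow eigendirections before iterating is the idea of deflation (Nicolaides, 1987).
- Our encoder combines the weight update of Hassibi & Stork (1992), the sequential rounding of Babai (1986) and GPTQ (Frantar et al., 2023), and dithering (Zamir & Feder, 1992). Its grid spacings and the constant $0.255$ come from WaterSIC (see Ordentlich & Polyanskiy, 2026).

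## 3 Problem Formulation

### 3.1 Quantization and Retraining

The following assumptions hold throughout. The trained weights are $w\sim N(0,I_d)$, and the loss is
$$L(x)=\tfrac12(x-w)^\top H(x-w),\qquad H=O^\top\Lambda O .$$
The matrix $O$ is Haar orthogonal and independent of $w$. The matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ is deterministic, with entries in a fixed interval $[0,\beta]$. As $d\to\infty$, the empirical law of these entries converges to a measure $\mu$ without atoms.

A **$(b,t)$-scheme** has two parts.

1. The *encoder* sees $(w,H)$ and sends one of at most $2^{bd}$ messages.
2. The *decoder* sees the message and knows $\Lambda$. It evaluates $(L,\nabla L)$ at $t$ adaptively chosen points and outputs $x\in\mathbb R^d$.

Both are arbitrary measurable maps, and they may share a random seed independent of $(w,H)$. A *checkpoint* is a vector $x_0$ computed from the message and the seed alone. Every sparse or quantized format fits this definition once its masks and scales are counted in $b$.

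### 3.2 Sparsity

Let $S_k(x)$ be the set of the $k$ coordinates of $x$ with largest magnitude, with ties broken by index. Magnitude pruning before quantization uses the mask $S_k(w)$, and so does QAS. The recipient may choose any $k$, so we define the **mask error** as the average fraction of wrong mask entries:
$$\Delta(x)=\frac1{d^2}\sum_{k=1}^d\big|S_k(x)\,\triangle\,S_k(w)\big| .$$

### 3.3 Objective

Let $\omega\ge0$ be continuous on $[0,\beta]$ and positive $\mu$-almost everywhere. Define
$$\mathcal E_\omega(x)=\frac1d(x-w)^\top\omega(H)(x-w).$$
The choice $\omega=1$ gives the tensor-level squared error. The choice $\omega(\lambda)=\lambda$ gives the model-level loss $2L(x)/d$.

A sequence of schemes *achieves* $D$ if $\mathcal E_\omega(x)\le D$ with high probability, meaning probability tending to one as $d\to\infty$ with $b$ and $t$ fixed. Let $D_t(b)$ be the infimum of the values achieved by $(b,t)$-schemes. Define $\Delta_t(b)$ in the same way for the mask error.

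## 4 Exact Analysis

**Theorem 1.** *For every $b\ge0$ and every integer $t\ge0$,*
$$D_t(b)=\inf_{p,q}\left\{\int\frac{\omega p^2}{1+\omega q}\,d\mu\ :\ \frac12\int\log_2(1+\omega q)\,d\mu\le b\right\}.\tag{1}$$
*Here $p$ ranges over real polynomials of degree at most $t$ with $p(0)=1$, and $q$ ranges over polynomials of degree at most $2t$ that are nonnegative on $\mathbb R$. If $D<D_t(b)$, then every sequence of $(b,t)$-schemes has $\Pr(\mathcal E_\omega(x)\le D)\to0$.*

The polynomial $p$ gives the factor by which retraining shrinks each eigendirection. The polynomial $q$ determines how the bits are divided among the directions.

### 4.1 Proof Sketch

Fix a message. The decoder does not know the eigenbasis, so every new direction it queries acts like a fresh Gaussian vector $z_\ell$. Its final error therefore has the form $p(H)w-\sum_\ell f_\ell(H)z_\ell$, with adaptively chosen polynomials.

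Choosing among $2^{bd}$ messages can move the joint empirical law of $w$ and the $z_\ell$, in the eigenbasis, by at most $b$ bits of relative entropy. The best such change is a Gaussian tilt. This gives (1), with $q$ proportional to $\sum_\ell f_\ell^2$.

Conversely, every nonnegative polynomial is a sum of two squares. A codebook of Gaussian pairs realizes the tilt, and Horner's rule evaluates the reconstruction with $t$ gradients. Appendix A has the details.

### 4.2 Implications

Define
$$V=\sup_{\eta\in\mathbb R}\int-\log_2|1-\eta\lambda|\,d\mu(\lambda),\qquad G=\exp\int\ln\omega\,d\mu .$$
Thus $V$ is the best rate, per coordinate, at which one gradient step contracts volume.

**Theorem 2.** *Suppose that $G>0$ and $V<\infty$.*

*(i) For all $b$ and $t$, we have $D_t(b)\ge G\,4^{-(b+tV)}$.*

*(ii) Fix $t$ and $\varepsilon>0$. There is a step size $\eta$ such that, for all sufficiently large $b$, running $t$ steps of gradient descent from a suitable checkpoint with $b$ bits per weight achieves $(1+\varepsilon)G\,4^{-(b+tV)}$. This remains true for nonquadratic losses that satisfy*
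$$\|\nabla L(x)-H(x-w)\|\le\vartheta\big(\|x-w\|/\sqrt d\big)\,\|x-w\|,$$
*where $\vartheta$ is nondecreasing, independent of $d$, and tends to zero at zero.*

*(iii) If $\mu$ is supported in $[\alpha,\kappa\alpha]$ with $\alpha>0$, then $V\ge\log_2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Equality holds for some such $\mu$.*

At high precision, then, momentum and adaptivity add nothing once the quantizer is designed for retraining. Plain gradient descent already gains at least the accelerated factor per step. It may contract some directions poorly or even expand them, and the encoder compensates by spending more bits there.

### 4.3 Necessary Conditions

The lower bounds need some assumption on the eigenbasis. If $H$ is known to be diagonal and positive definite, the gradients at $0$ and at $(1,\dots,1)$ determine $w$. The upper bounds in Theorems 1, 2 and 4 hold for every fixed eigenbasis, because the random codebooks are rotation invariant.

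### 4.4 Limitations

All limits in $b$ or $t$ are taken after $d\to\infty$. The encoder knows the Hessian of the loss on which the decoder retrains. Gradients are exact and retraining uses full precision. Our results therefore concern storing and distributing a model. They do not cover gradient noise or training inside a low-precision format.

## 5 Analysis at a Fixed Bit Budget

We now fix $b>0$ and ask how the error depends on $t$.

### 5.1 Loss-Optimal Checkpoints

Post-training compression aims to minimize the error of the checkpoint itself. The next theorem describes what happens when it succeeds. Recall that $D_t(0)$ is the optimal error of training with no checkpoint.

**Theorem 3.** *For every $b>0$ there is $c_b>0$, depending only on $b$, $\mu$ and $\omega$, with the following property. Suppose that a sequence of $(b,t)$-schemes has checkpoints satisfying $\mathcal E_\omega(x_0)\to D_0(b)$ in probability. Then every $D$ that it achieves satisfies*
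$$D\ge c_b\,D_t(0).$$

The constant does not depend on $t$ or on the retraining algorithm.

### 5.2 Retraining-Aware Checkpoints

When the Hessian has many small eigenvalues, the same number of bits can do much more.

**Theorem 4.** *Let $\omega=1$ or $\omega(\lambda)=\lambda$.*

*(i) Suppose that, on some interval $(0,\lambda_0]$, the measure $\mu$ has a density between two positive multiples of $\lambda^{a-1}$, where $a>0$. For fixed $b>0$ and $t\to\infty$,*
$$\ln\frac1{D_t(b)}=\Theta\Big((b\,t^{2a})^{1/(2a+1)}\Big),\qquad\text{whereas}\qquad D_t(0)=\Omega(t^{-2a-2}).$$
*The implied constants depend only on $\mu$ and $\beta$.*

*(ii) Let $\mu$ have the Marchenko–Pastur density $\sqrt{\lambda(4-\lambda)}/(2\pi\lambda)$ on $[0,4]$. Then $V=1$. For $b>0$ and $t\ge1$, put*
$$m=\sqrt{1-4^{-b/t}},\qquad\Gamma=\frac{1-m}{1+m}.$$
*Then, for every $\delta>0$,*
$$D_t(b)\ge e^{-2}m^3\,\Gamma^t,\qquad D_t(b+\delta)\le\frac{16}{\delta}\,\Gamma^t .$$
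*In particular, $\ln(1/D_t(b))\sim\sqrt{8bt\ln2}$ for fixed $b$ as $t\to\infty$.*

### 5.3 Takeaways

The spectrum in (ii) is that of least squares with a square Gaussian design. Its condition number is unbounded, yet at high precision each gradient step is worth exactly one bit per weight. At any precision, $\Gamma^t$ is the accelerated rate for condition number $1/m^2$. The bits therefore act like a preconditioner.

For this spectrum, Theorems 3 and 4 give the following step counts as the target loss $\varepsilon$ tends to zero with $b$ fixed.

| Use of the $b$ bits per weight | Gradient steps needed |
|---|---|
| Minimize the loss of the checkpoint | $\Omega(\varepsilon^{-1/3})$, for every algorithm |
| Minimize the loss after retraining | $(1+o(1))\,\ln^2(1/\varepsilon)/(8b\ln2)$ |

So the checkpoint with the smallest loss is far from the fastest to repair. The faster behavior also costs little. Splitting the message into two parts achieves $D_0(b-\delta)$ before retraining and $D_t(\delta)$ afterwards, up to arbitrarily small slack, for any $0<\delta<b$.

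## 6 Retraining-Aware Sparsification and Quantization

### 6.1 A Polynomial-Time Encoder

The encoder behind Theorem 1 searches an exponentially large codebook. We now replace the search by a sparsification step and a rounding step.

Fix a polynomial $B$ that is nonnegative on $[0,\beta]$, and any fixed set $K$ of $\lceil\rho d\rceil$ coordinates.

1. **Sparsify.** Minimize $(x-w)^\top B(H)(x-w)+\|x\|^2$ over vectors supported on $K$.
2. **Quantize.** Round the surviving weights one at a time to dithered uniform grids, with error feedback for the matrix $I+B(H)$. Entropy code the result.

Appendix E specifies the grids. Let $R_B=\frac12\int\log_2(1+B)\,d\mu$.

**Theorem 5.** *This encoder uses polynomially many arithmetic operations. With high probability, its checkpoint $x_0$ has the following properties.*

*(i) If $\rho=1$, it uses at most $R_B+0.255$ bits per weight, and $\mathcal E_B(x_0)\le1$.*

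*(ii) If $2\mu\{B\ge1\}<\rho\le1$, it uses at most $R_B+\frac\rho2\log_2\frac{80}\rho$ bits per original weight, and $\mathcal E_B(x_0)\le80$.*

To apply the theorem with $\omega=1$ or $\omega(\lambda)=\lambda$, take $B=T\omega p^2$, where $T>0$ and $p$ has real roots. Run gradient descent with the reciprocals of those roots as step sizes. The final error is $\mathcal E_B(x_0)/T$.

With $p=(1-\eta\lambda)^t$, part (i) attains the quadratic case of Theorem 2(ii) to within $0.255$ bits. For long retraining, sparsity makes the overhead vanish.

**Corollary 6.** *Fix $b>0$ and let $t\to\infty$. In the setting of Theorem 4(ii), this encoder achieves error*
$$\exp\big(-(1-o(1))\sqrt{8bt\ln2}\big)$$
*with $b$ bits per original weight and density $\rho=4\sqrt{b/t}$. In the setting of Theorem 4(i), it achieves the optimal order of $\ln(1/D_t(b))$ with density $O((b/t)^{2a/(2a+1)})$.*

In the first case, the budget is $\sqrt{bt}/4$ bits per surviving weight. A long retraining budget is thus served by a few weights stored at high precision. These weights fix the flat directions of the loss, and the gradient steps repair the rest.

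### 6.2 QAS Without the Original Weights

Finally, we return to the proposal of recovering the QAS masks by retraining.

**Theorem 7.** *Let $\omega=1$. There is an absolute constant $c>0$ such that, for all $b$ and $t$,*
$$c\sqrt{D_t(b+2)}\le\Delta_t(b)\le2\sqrt{D_t(b)} .$$

If $V<\infty$, the optimal mask error at high precision is therefore $\Theta(2^{-b-tV})$. For the Marchenko–Pastur spectrum and fixed $b\ge1$, mask error $\varepsilon$ takes $\Theta(\ln^2(1/\varepsilon)/b)$ steps as $\varepsilon\to0$. The lower bound also covers schemes that spend their bits on an approximate ranking of the weights.

## 7 Conclusion

For high-dimensional quadratic losses with Gaussian weights and a random eigenbasis, we have determined the exact trade-off between bits and gradient evaluations. At high precision the two are exchanged at a fixed rate. At fixed precision and with a power-law spectrum near zero, a checkpoint designed for retraining changes the convergence rate, while a loss-optimal checkpoint changes only a constant. Sparsification followed by quantization builds such a checkpoint in polynomial time. The corresponding trade-off with noisy gradients remains open.

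## References

J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.

Anonymous. Towards a unified theory of quantization and sparsity. Manuscript under double-blind review, n.d.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 2001.

D. Brown, J.-P. Rivera, D. Hendrycks, and M. Mazeika. Aggressive compression enables LLM weight theft. arXiv:2601.01296, 2026.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory*, 2002.

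E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2023.

A. Harbuzova, O. Ordentlich, and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.

S. B. Harma et al. Effective interplay between sparsity and quantization: From theory to practice. arXiv:2405.20935, 2025.

B. Hassibi and D. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *NeurIPS*, 1992.

M. Kim, J. Choi, H. Yang, J. Kim, J. Song, and U Kang. Prune-then-quantize or quantize-then-prune? Understanding the impact of compression order in joint model compression. arXiv:2603.18426, 2026.

Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

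A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 1987.

O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.

F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.

H. Permuter and T. Weissman. Source coding with a side information "vending machine". *IEEE Trans. Inf. Theory*, 2011.

R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 1992.

## A Proof of Theorem 1

In all appendices, $R=b\ln2$. Put $v=Ow$. This vector is standard Gaussian and independent of $O$.

### A.1 Adaptive Decoders

Fix the seed and one message, and run the decoder on that message regardless of what the encoder would send. Let $\xi_0$ be the checkpoint, or zero if there is none. Let $\xi_1,\dots,\xi_t$ be the queries and $\xi_{t+1}$ the output.

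**Lemma 8.** *Let $d>2t+2$. On an enlarged probability space there are independent standard Gaussian vectors $z_0,\dots,z_{t+1}$, independent of $v$, such that $O\xi_0\in\mathrm{span}(z_0)$ and*
$$v-O\xi_{t+1}=p(\Lambda)v-\sum_{\ell=0}^{t+1}f_\ell(\Lambda)z_\ell .$$
*Here $p$ and the $f_\ell$ are random polynomials of degree at most $t$, and $p(0)=1$.*

*Proof.* Condition on $v$ and reveal $O$ in stages. Before stage $\ell$, the history determines a subspace $E_\ell$ and the restriction of $O$ to it. Given the history, $O$ is uniform among the orthogonal matrices with that restriction. Initially $E_0=\{0\}$. By Haar invariance, this property is preserved when we reveal $Oy$ or $O^\top y$ for a vector $y$ determined by the history.

At stage $\ell$, the history determines $\xi_\ell$. Choose a unit vector $n\perp E_\ell$ with $\xi_\ell\in E_\ell+\mathrm{span}(n)$, and reveal $On$. It is uniform on the unit sphere of $(OE_\ell)^\perp$. Let $\Pi$ be the projection onto $OE_\ell$, draw a fresh standard Gaussian vector $\zeta$, and set
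$$z_\ell=\Pi\zeta+\|(I-\Pi)\zeta\|\,On .$$
Given the earlier history, $z_\ell$ is standard Gaussian. Moreover, $On$ and $O\xi_\ell$ lie in $OE_\ell+\mathrm{span}(z_\ell)$.

If $1\le\ell\le t$, the vector $g_\ell=\Lambda(O\xi_\ell-v)$ and the value $L(\xi_\ell)$ are now determined. Reveal $\nabla L(\xi_\ell)=O^\top g_\ell$. Then $OE_{\ell+1}=OE_\ell+\mathrm{span}(z_\ell,g_\ell)$, with $g_\ell$ omitted when $\ell=0$.

By induction, for $\ell\ge1$ the space $OE_\ell+\mathrm{span}(z_\ell)$ lies in the span of the vectors $\Lambda^kv$ with $1\le k<\ell$ and $\Lambda^kz_j$ with $0\le k<\ell$. Taking $\ell=t+1$ proves the lemma. ∎

### A.2 The Limiting Law

Let $\gamma$ be the law of $(\lambda,W,Z)$, where $\lambda\sim\mu$, $W\sim N(0,1)$ and $Z\sim N(0,I_{t+2})$ are independent. Write $f=(f_0,\dots,f_{t+1})$.

**Lemma 9.** *Suppose that $\Pr(\mathcal E_\omega(x)\le D)$ does not tend to zero. Then there is a law $\pi$ with the same $(\lambda,W)$-marginal as $\gamma$, and there are polynomials $p,f_\ell$ of degree at most $t$ with $p(0)=1$, such that*
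$$\mathrm{KL}(\pi\|\gamma)\le R,\qquad\mathbb E_\pi\big[\omega\,(pW-f\cdot Z)^2\big]\le D .$$

*Proof.* Apply Lemma 8 to each message $M$, conditionally on the seed. Let $\pi^M$ be the empirical law of the $d$ points $(\lambda_j,v_j,z_{0,j},\dots,z_{t+1,j})$. Call $M$ *successful* if its output has error at most $D$.

By a Chernoff bound and a union bound over the at most $e^{Rd}$ messages, all the $\pi^M$ have second moment at most a constant $C$ with high probability. The laws with this property form a weakly compact set. Hence there is a law $\pi$ such that every neighborhood $\mathcal U$ of $\pi$ satisfies
$$\limsup_{d\to\infty}\Pr\big(\pi^M\in\mathcal U\text{ for some successful }M\big)>0.\tag{2}$$
Otherwise, a finite cover would show that the success probability tends to zero.

The $(\lambda,W)$-marginal of $\pi^M$ does not depend on $M$, and it converges in probability to that of $\gamma$. So $\pi$ has the required marginal.

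Let $\varphi$ be bounded and continuous. Put $\bar\varphi(\lambda)=\ln\mathbb E\,e^{\varphi(\lambda,W,Z)}$, with the expectation over standard Gaussian $W$ and $Z$. Markov's inequality and a union bound give
$$\Pr\big(\mathbb E_{\pi^M}[\varphi-\bar\varphi]>R+\varepsilon\text{ for some }M\big)\le e^{-\varepsilon d}.$$
By (2), $\mathbb E_\pi[\varphi-\bar\varphi]\le R$. Jensen's inequality then gives $\mathbb E_\pi\varphi-\ln\mathbb E_\gamma e^\varphi\le R$. By the Donsker–Varadhan formula, the supremum of the left side over $\varphi$ is $\mathrm{KL}(\pi\|\gamma)$.

Also by (2), there are realizations $\pi_n\to\pi$, in dimensions tending to infinity, and polynomials $(p_n,f_n)$ with
$$\mathbb E_{\pi_n}\big[\omega(p_nW-f_n\cdot Z)^2\big]\le D.$$
We use Fatou's lemma in the following form: if nonnegative continuous functions $h_n$ converge locally uniformly to $h$, then $\mathbb E_\pi h\le\liminf\mathbb E_{\pi_n}h_n$.

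Suppose that the coefficients of $(p_n,f_n)$ are unbounded. Divide by their norm and pass to a convergent subsequence. This gives $(\tilde p,\tilde f)\ne0$ with $\omega(\tilde pW-\tilde f\cdot Z)^2=0$ almost surely under $\pi$. Since $\mu$ has no atoms, this function is positive almost surely under $\gamma$. That contradicts $\pi\ll\gamma$.

The coefficients are therefore bounded. A convergent subsequence and Fatou's lemma finish the proof. ∎

### A.3 The Lower Bound

For $T>0$, put $u=T\omega|f|^2$. Let $\pi_T$ have the $(\lambda,W)$-marginal of $\gamma$. Given $(\lambda,W)$, let its law of $Z$ be the standard Gaussian law reweighted by $\exp(-\frac T2\omega(pW-f\cdot Z)^2)$. A Gaussian integral gives
$$\ln\frac{d\pi_T}{d\gamma}=\frac12\ln(1+u)+\frac T2\left[\frac{\omega p^2W^2}{1+u}-\omega(pW-f\cdot Z)^2\right].\tag{3}$$
Under $\pi_T$, conditionally on $(\lambda,W)$,
$$f\cdot Z\sim N\left(\frac{u\,pW}{1+u},\ \frac{|f|^2}{1+u}\right).\tag{4}$$

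Take $\pi$, $p$ and $f$ from Lemma 9. Averaging (3) under $\pi$ gives
$$0\le\mathrm{KL}(\pi\|\pi_T)\le R-\frac12\int\ln(1+u)\,d\mu+\frac T2\left[D-\int\frac{\omega p^2}{1+u}\,d\mu\right].\tag{5}$$

If $R>0$ and $f\ne0$, choose $T$ so that $\frac12\int\ln(1+u)\,d\mu=R$. Then $q=T|f|^2$ is feasible in (1), and (5) shows that $D$ is at least its objective value.

If $f=0$, then $D\ge\int\omega p^2d\mu$, which is the objective value at $q=0$. The same inequality holds if $R=0$, because then $\pi=\gamma$. This proves the lower bound in (1) and the last sentence of the theorem.

### A.4 The Upper Bound

Take a feasible pair $(p,q)$ and write $1-p=\sum_{k=1}^tc_k\lambda^k$. By an arbitrarily small perturbation, we may assume that every $c_k$ is nonzero.

Suppose first that $q\ne0$. After shrinking $q$ slightly, put $u=\omega q$ and
$$R_*=\frac12\int\ln(1+u)\,d\mu<R,\qquad D_*=\int\frac{\omega p^2}{1+u}\,d\mu .$$
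Define $T>0$ by
$$\int\frac u{1+u}\,d\mu=T\int\frac{\omega p^2u}{(1+u)^2}\,d\mu .$$
Since $q\ge0$ on $\mathbb R$, we can write $q=T(f_1^2+f_2^2)$ with $\deg f_i\le t$.

Form $\pi_T$ as above, now with $Z\in\mathbb R^2$. By (4), its mean error is
$$\int\frac{\omega p^2}{(1+u)^2}\,d\mu+\frac1T\int\frac u{1+u}\,d\mu=D_*.$$
The mean of (3) under $\pi_T$ is therefore $R_*$.

Work in the eigenbasis. Given $v$, let $\mathcal A_v$ be the set of pairs $(z_1,z_2)\in\mathbb R^{2d}$ whose average error over the $d$ coordinates is at most $D_*+\varepsilon$ and whose average of (3) is at most $R_*+\varepsilon$.

Draw the coordinates independently from the tilted conditional laws. All summands have uniformly bounded variance. By Chebyshev's inequality, with high probability over $v$, the set $\mathcal A_v$ has tilted probability at least $1/2$. Its standard Gaussian measure is then at least $\frac12e^{-d(R_*+\varepsilon)}$.

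Let the shared codebook consist of $\lfloor e^{Rd}\rfloor$ independent standard Gaussian pairs. They remain so in the eigenbasis. If $R_*+\varepsilon<R$, then with high probability some pair falls in $\mathcal A_v$, and the encoder sends its index.

In the original basis, the decoder must compute
$$x=(I-p(H))w+f_1(H)z_1+f_2(H)z_2 .$$
Let $y_k$ be the coefficient of $\lambda^k$ in $f_1(\lambda)z_1+f_2(\lambda)z_2$. Set $h_t=y_t$ and, for $k=t,\dots,1$,
$$h_{k-1}=y_{k-1}-c_k\nabla L(-h_k/c_k)=y_{k-1}+Hh_k+c_kHw .$$
Then $h_0=x$, and exactly $t$ gradients have been used.

If $q=0$, the same recursion with $y_k=0$ needs no message. Its error converges in probability to $\int\omega p^2d\mu$. ∎

## B Proof of Theorem 2

**Lemma 10.** *Let $\nu\le\mu$ be a nonnegative measure of mass $m>0$. Suppose that $\int\ln|1-\eta\lambda|\,d\nu\ge-c$ for all real $\eta$. Then*
$$D_t(b)\ge m\exp\left(\frac1m\Big[\int\ln\omega\,d\nu-2tc-2R\Big]\right).$$

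*Proof.* Factor $p=\prod_{k=1}^t(1-\eta_k\lambda)$ with complex, possibly zero, $\eta_k$. Since $|1-\eta_k\lambda|\ge|1-(\mathrm{Re}\,\eta_k)\lambda|$, we have $\int\ln p^2\,d\nu\ge-2tc$. Feasibility in (1) gives $\int\ln(1+\omega q)\,d\nu\le2R$. Replace $\mu$ by $\nu$ in the objective of (1), and apply Jensen's inequality to $\nu/m$. ∎

**Part (i).** Apply Lemma 10 with $\nu=\mu$ and $c=V\ln2$.

**Part (ii).** Let $p=(1-\eta\lambda)^t$ and $\omega'=\omega p^2+\tau$, where $\tau>0$. Choose $T$ so that $\frac12\int\log_2(1+T\omega')\,d\mu=b$. Apply Theorem 1 with no gradient steps, weight $\omega'$ and $q=T$. The objective value is less than $1/T$, so there is a checkpoint with $\mathcal E_{\omega'}(x_0)\le1/T$ with high probability.

Gradient descent gives $x_t-w=p(H)(x_0-w)$, and hence $\mathcal E_\omega(x_t)\le1/T$. As $b\to\infty$,
$$\frac{4^b}T=\exp\int\ln\Big(\frac1T+\omega p^2+\tau\Big)d\mu\ \longrightarrow\ \exp\int\ln(\omega p^2+\tau)\,d\mu .$$
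For a near-optimal $\eta$ and a small $\tau$, monotone convergence makes this limit arbitrarily close to $G4^{-tV}$.

For a nonquadratic loss, use the same checkpoint. It satisfies $\|x_0-w\|\le r\sqrt d$ with $r=(\tau T)^{-1/2}$. Put $C=2+|\eta|\beta$, and take $b$ so large that $|\eta|\,\vartheta(C^tr)\le1$. Induction gives $\|x_\ell-w\|\le C^\ell r\sqrt d$ and
$$\|x_t-w-p(H)(x_0-w)\|\le t|\eta|C^t\,\vartheta(C^tr)\,r\sqrt d .$$
For fixed $\eta$ and $\tau$, the right side is $o(\sqrt{d/T})$ as $b\to\infty$. Thus $\mathcal E_\omega(x_t)\le(1+o(1))/T$.

**Part (iii).** For an interval $I=[\alpha_1,\alpha_2]$, let $A_I$ be its arcsine law. Define
$$g_I(y)=\operatorname{arccosh}\max\left\{1,\frac{|2y-\alpha_1-\alpha_2|}{\alpha_2-\alpha_1}\right\}.$$
We use the classical identity
$$\int\ln|y-z|\,dA_I(z)=\ln\frac{\alpha_2-\alpha_1}4+g_I(y)\qquad(y\in\mathbb R).\tag{6}$$
If $\alpha_1>0$, it follows that
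$$\int\ln|1-y/z|\,dA_I(z)=g_I(y)-g_I(0),\qquad g_I(0)=\ln\frac{\sqrt{\alpha_2}+\sqrt{\alpha_1}}{\sqrt{\alpha_2}-\sqrt{\alpha_1}}.\tag{7}$$

Take $I=[\alpha,\kappa\alpha]$ and average over $\eta=1/z$ with $z\sim A_I$. Since $g_I$ vanishes on $I$, this gives $V\ln2\ge g_I(0)$.

For equality, let $1/\lambda$ have the arcsine law of $I'=[1/(\kappa\alpha),1/\alpha]$. By (7), for every real $\eta$,
$$\mathbb E\ln|1-\eta\lambda|=g_{I'}(\eta)-g_{I'}(0)\ge-\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{8}$$
∎

## C Proof of Theorem 3

Choose the constant $q_0>0$ so that $u=q_0\omega$ satisfies $\frac12\int\ln(1+u)\,d\mu=R$. By Theorem 1,
$$D_0(b)=\int\frac\omega{1+u}\,d\mu<\int\omega\,d\mu .$$

There are $\varepsilon_d\to0$ such that $\mathcal E_\omega(x_0)\le D_0(b)+\varepsilon_d$ with high probability. Add this condition to the definition of a successful message in Lemma 9. By Lemma 8, the rotated checkpoint is a multiple of $z_0$. The compactness argument of Lemma 9 applies to this multiplier as well. We obtain $\pi$, $p$ and $f$ as in that lemma, together with a real number $\alpha$ such that
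$$\mathbb E_\pi\big[\omega(W-\alpha Z_0)^2\big]\le D_0(b).$$
In particular, $\alpha\ne0$.

Apply (5) to the error $W-\alpha Z_0$, with $T=q_0/\alpha^2$ and with its actual mean error in place of $D$. The right side of (5) is at most zero. Hence $\pi=\pi_T$, and the mean error equals $D_0(b)$. By (4), this equality reads
$$\int\frac\omega{(1+u)^2}\,d\mu+\alpha^2D_0(b)=D_0(b).$$
So $\alpha^2$ depends only on $b$, $\mu$ and $\omega$.

Under $\pi_T$, the variables $Z_1,\dots,Z_{t+1}$ are independent of $(\lambda,W,Z_0)$. Therefore (4) gives
$$\mathrm{Var}(W\mid\lambda,Z)=\left(1+\frac{u^2}{\alpha^2(1+u)}\right)^{-1}\ge\left(1+\frac{\max u}{\alpha^2}\right)^{-1}=:c_b .$$
It follows that
$$D\ge\mathbb E_\pi\big[\omega(pW-f\cdot Z)^2\big]\ge c_b\int\omega p^2\,d\mu\ge c_bD_t(0).\qquad∎$$

## D Proof of Theorem 4

### D.1 A Chebyshev Construction

Let $I=[\alpha_1,\alpha_2]$ with $\alpha_1>0$, and let $\delta>0$. Let $\bar\omega$ bound $\omega$ on the support of $\mu$. With $\mathsf T_t$ the Chebyshev polynomial, put
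$$P(\lambda)=\mathsf T_t\left(\frac{\alpha_1+\alpha_2-2\lambda}{\alpha_2-\alpha_1}\right),\qquad p=\frac P{P(0)},\qquad T=\frac{\delta P(0)^2}{\bar\omega},\qquad q=Tp^2.$$
We have $|P|\le e^{tg_I}$ and $P(0)\ge\frac12e^{tg_I(0)}$. Thus $\omega q\le\delta e^{2tg_I}$ on the support of $\mu$, and
$$\frac12\int\ln(1+\omega q)\,d\mu\le t\int g_I\,d\mu+\frac\delta2,\qquad\int\frac{\omega p^2}{1+\omega q}\,d\mu\le\frac1T\le\frac{4\bar\omega}\delta e^{-2tg_I(0)}.\tag{9}$$

### D.2 Part (i)

Constants in this subsection depend only on $\mu$ and $\beta$.

*Upper bound on the error.* Take $I=[s,\beta]$ with $s$ small. Then $g_I(0)=\Theta(\sqrt s)$, and $g_I\le g_I(0)$ on $[0,s]$. Hence $\int g_I\,d\mu\le Cs^{a+1/2}$.

Choose $\delta=\min(R,1)/2$ and $s=(cb/t)^{2/(2a+1)}$, with $c$ so small that the rate in (9) is at most $R/2$. For large $t$, the error in (9) is $\exp(-\Omega(t\sqrt s))$, as required.

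*Lower bound on the error.* Let $1/\lambda$ have the arcsine law of $[1/\lambda_0,1/s]$. Let $\theta$ be independent and uniform on $[1/2,1]$, and let $\bar\nu$ be the law of $\theta\lambda$. By (8),
$$\int\ln|1-\eta y|\,d\bar\nu(y)\ge-C\sqrt s\quad\text{for all real }\eta .$$

The variable $s/\lambda$ stochastically dominates the arcsine law of $[0,1]$. So $\Pr(\lambda\ge y)\le\sqrt{s/y}$. It follows that $\bar\nu$ is supported in $[s/2,\lambda_0]$ and has density at most
$$\frac2y\Pr(\lambda\ge y)\le2\sqrt s\,y^{-3/2}.$$
Hence $\nu=cs^a\bar\nu$ satisfies $\nu\le\mu$ for a small constant $c$. Since $\omega\ge s/2$ on its support, Lemma 10 gives
$$D_t(b)\ge c's^{a+1}\exp\big(-Ct\sqrt s-Cb\,s^{-a}\big).$$
Take $s=(b/t)^{2/(2a+1)}$ when $b>0$, and $s=t^{-2}$ when $b=0$.

### D.3 Part (ii)

For $0\le m<1$, put $r=\sqrt{1-m^2}$ and $I=[2-2r,2+2r]$. Let $\sigma_m$ be the measure on $I$ with density
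$$\frac{\sqrt{\lambda(4-\lambda)-4m^2}}{2\pi\lambda}.$$
Then $\sigma_0=\mu$ and $\sigma_m\le\mu$. The measure $\sigma_m$ is $1-m$ times the Marchenko–Pastur law of ratio $\frac{1-m}{1+m}$, dilated by $1+m$. Its mass is therefore $1-m$, and its Stieltjes transform is
$$\int\frac{d\sigma_m(\lambda)}{z-\lambda}=\frac{z-2m-\sqrt{z^2-4z+4m^2}}{2z}.$$
The square root is positive to the right of $I$, negative to its left, and imaginary on $I$.

Let $U_m(z)=\int\ln|z-\lambda|\,d\sigma_m(\lambda)$. Integrating the real part of the transform shows that, for some constant $c_m$,
$$U_m(z)\le\frac z2-1-m\ln z+c_m\quad(z>0),\qquad\text{with equality on }I.\tag{10}$$
To find $c_m$, integrate the equality against $A_I$ and use (6). This gives $(1-m)\ln r=-m(\ln r+g_I(0))+c_m$, so
$$c_m=\ln r+m\,g_I(0),\qquad e^{-2g_I(0)}=\frac{1-m}{1+m}.$$
In particular, $U_0(z)=z/2-1$ on $[0,4]$.

*The value of $V$.* If $\eta<1/4$, then $|1-\eta\lambda|\ge1-\lambda/4$ on $[0,4]$. It therefore suffices to consider $\eta=1/z$ with $0<z\le4$. For these,
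$$\int\ln|1-\lambda/z|\,d\mu=\frac z2-1-\ln z.$$
The minimum is $-\ln2$, at $z=2$. So $V=1$.

Now take $m$ as in the theorem. Then $r=2^{-b/t}$ and $R=-t\ln r$.

*Lower bound.* The measure $\nu=\mu-\sigma_m$ has mass $m$. For $0<z\le4$, (10) gives
$$\int\ln|1-\lambda/z|\,d\nu=U_0(z)-U_m(z)-m\ln z\ge-c_m .$$
As above, this covers all real $\eta$. Since $2tc_m+2R=2tm\,g_I(0)$, Lemma 10 yields
$$D_t(b)\ge m\,\Gamma^t\exp\Big(\frac1m\int\ln\omega\,d\nu\Big).$$

This settles $\omega=1$. For $\omega(\lambda)=\lambda$, note that $\nu[0,y]\le\mu[0,y]\le\sqrt y$. So $\nu/m$ stochastically dominates the law of $(mX)^2$, where $X$ is uniform on $[0,1]$. Hence $\frac1m\int\ln\lambda\,d\nu\ge2\ln m-2$, which gives the stated bound.

*Upper bound.* By (6) and Fubini's theorem,
$$\int g_I\,d\mu=\int U_0\,dA_I-\ln r=-\ln r=\frac Rt .$$
Apply (9) with $\bar\omega=4$, and note that $\delta/2\le\delta\ln2$. This gives $D_t(b+\delta)\le16\Gamma^t/\delta$.

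*Asymptotics.* For fixed $b$, we have $m\sim\sqrt{2R/t}$ and $t\ln(1/\Gamma)\sim\sqrt{8Rt}$. Apply the upper bound with $b-\delta$ in place of $b$. Let $t\to\infty$, and then let $\delta\to0$. ∎

## E Proofs of Theorem 5 and Corollary 6

We use two standard facts.

1. An $\ell$-Lipschitz function of a Haar matrix in $SO(d)$, with the Frobenius metric, has variance $O(\ell^2/d)$ (Meckes, 2019).
2. For $n\le k$, the smallest singular value of an $n\times k$ standard Gaussian matrix is at least $\sqrt k-\sqrt n-y$ with probability at least $1-e^{-y^2/2}$ (Davidson & Szarek, 2001).

Changing the sign of a row of $O$ does not change $H$, so we may take $O\in SO(d)$. By symmetry, let $K=\{1,\dots,k\}$ with $k=\lceil\rho d\rceil$. Put
$$A=I+B(H),\qquad\bar A=1+\max_{[0,\beta]}B,\qquad J(x)=(x-w)^\top B(H)(x-w)+\|x\|^2.$$
Let $\hat x$ minimize $J$ among vectors supported on $K$. For every $e$ supported on $K$, we have $J(\hat x+e)=J(\hat x)+e^\top Ae$.

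**The grids.** Write $A=U^\top U$ with $U$ upper triangular. The pivots are
$$P_i=U_{ii}^2=\min\{y^\top Ay:\ y_i=1,\ y_j=0\text{ for }j>i\}\in[1,\bar A].$$
The minimizer satisfies $\|y\|^2\le\bar A$, so $P_i$ is a $2\bar A^2$-Lipschitz function of $O$.

Use the shared seed to draw an independent copy of $H$, with pivots $P_i'$. By the first fact, $\mathbb E|P_i-P_i'|=O(d^{-1/2})$ uniformly in $i$. Also draw independent dithers $\theta_i$, uniform on $[0,1)$. The grid of coordinate $i$ is $\delta_i(\mathbb Z+\theta_i)$, where $\delta_i=\sqrt{12/P_i'}$.

**Rounding.** Let $e=x_0-\hat x$. For $i=k,\dots,1$, choose $(x_0)_i$ on its grid to minimize $|(Ue)_i|$. Given $w$ and the two Hessians, the dithers make the variables $(Ue)_i$, $i\le k$, independent, centered and uniform, with variances $P_i/P_i'$. Hence $e^\top Ae=k+o(d)$ in probability.

**Coding.** Fix $\tau>0$. Code $(x_0)_i$ with probabilities proportional to $e^{-y^2/(2\tau)}$ on its grid. The normalizing sum $N_i$ has mean $\sqrt{2\pi\tau}/\delta_i$ over $\theta_i$. By Markov's inequality, $\prod_iN_i$ is at most $d$ times the product of these means, with high probability.

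All pivots are at least one, so $\prod_{i\le k}P_i'\le\det A$. If also $\|x_0\|^2\le\tau k$, arithmetic coding therefore uses at most
$$\frac12\log_2\det A+\frac k2\log_2\frac{2\pi e\tau}{12}+o(d)\quad\text{bits}.\tag{11}$$
The first term is $dR_B+o(d)$. The algorithm consists of matrix products, Cholesky factorizations, triangular solves and scalar coding, so it uses polynomially many operations.

**Part (i).** Here $\hat x-w=-A^{-1}w$. We have $\|U^{-1}\|\le1$ and $\sum_i|P_i/P_i'-1|=o(d)$ in probability. For every continuous $\varphi$, Chebyshev's inequality then gives
$$\frac1de^\top\varphi(H)e\to\int\frac\varphi{1+B}\,d\mu,\qquad\frac1de^\top\varphi(H)w\to0$$
in probability. Consequently,
$$\mathcal E_B(x_0)\to\int\Big(1-\frac1{(1+B)^2}\Big)d\mu<1,\qquad\frac{\|x_0\|^2}d\to\int\Big(1-\frac B{(1+B)^2}\Big)d\mu\le1 .$$
Take $\tau$ slightly larger than one in (11), and use $\frac12\log_2(2\pi e/12)<0.255$.

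**Part (ii).** For large $d$, at most $n=\lfloor k/2\rfloor$ eigenvalues satisfy $B(\lambda_j)\ge1$. Choose a deterministic set of $n$ indices that includes them all. The corresponding eigenvectors span a uniformly random subspace. We may realize it as the row space of an $n\times d$ standard Gaussian matrix $X$ independent of $w$.

Let $X_K$ consist of the columns of $X$ in $K$, and let $X_K^+$ be its pseudoinverse. Define $y$, supported on $K$, by $y_K=X_K^+Xw$. Then $X(y-w)=0$, so
$$(y-w)^\top B(H)(y-w)\le\|y-w\|^2.$$

With high probability, $\|w\|^2\le2d$ and $\|Xw\|^2\le2nd$, and the smallest singular value of $X_K$ is at least $\sqrt k/4$. Then $\|y\|^2\le16d$ and $\|y-w\|^2\le36d$. It follows that
$$J(x_0)\le J(y)+e^\top Ae\le54d .$$
This bounds $\mathcal E_B(x_0)$ and allows $\tau=54/\rho$ in (11). Finally, $54\cdot2\pi e/12<80$. ∎

**Proof of Corollary 6.** Take $B=\omega q=T\omega p^2$ from Appendix D.1, with $\delta<1$. Then $\mu\{B\ge1\}\le\mu(I^c)$. The polynomial $p$ has real roots, so Theorem 5(ii) gives final error at most $80/T$ whenever $2\mu(I^c)<\rho\le1$.

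In the Marchenko–Pastur case, let $\delta<b/2$ and choose $I$ as in Appendix D.3 for the budget $b-2\delta$. Then $R_B\le b-\delta$. Since $\sigma_m\le\mu$ is supported on $I$,
$$\mu(I^c)\le m\le\sqrt{2b\ln2/t}.$$
Thus $\rho=4\sqrt{b/t}$ is admissible for large $t$. The overhead $\frac\rho2\log_2(80/\rho)$ is eventually less than $\delta$. Use (9), let $t\to\infty$, and then let $\delta\to0$.

In the power-law case, use the choices of Appendix D.2. They give $R_B\le b/2$ and $\mu(I^c)=O(s^a)$. Take $\rho$ to be a large enough multiple of $s^a$. The overhead again tends to zero. ∎

## F Proof of Theorem 7

Let $r_i$ and $\hat r_i$ be the ranks of $|w_i|$ and $|x_i|$ in increasing order. Coordinate $i$ lies in exactly one of $S_k(x)$ and $S_k(w)$ for $|r_i-\hat r_i|$ values of $k$. Therefore
$$\Delta(x)=\frac1{d^2}\sum_i|r_i-\hat r_i| .$$
Let $F$ be the distribution function of $|N(0,1)|$. Its density $F'$ is decreasing on $[0,\infty)$ and is less than one.

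**Upper bound.** Matching two lists in sorted order minimizes their $\ell_1$ distance. Hence
$$\sum_i\big|F(|x_i|)-\hat r_i/d\big|\le\sum_i\big|F(|x_i|)-r_i/d\big| .$$
By the Glivenko–Cantelli theorem, $\max_i|F(|w_i|)-r_i/d|\to0$ in probability. The triangle inequality now gives
$$\Delta(x)\le\frac2d\sum_i\big|F(|x_i|)-F(|w_i|)\big|+o(1)\le2\sqrt{\mathcal E_1(x)}+o(1).$$

**Lower bound.** Suppose that a sequence of $(b,t)$-schemes achieves mask error $\Delta>0$. We add two bits per weight and recover $w$.

Let $y_j=F^{-1}(j/(d+1))$. The empirical laws of the $|w_i|$ and of the $y_j$ both converge to $F$ in quadratic Wasserstein distance. Hence $\frac1d\sum_i(|w_i|-y_{r_i})^2\to0$ in probability.

The encoder can simulate the decoder, so it knows $\hat r$. For $\sigma>0$, let $n_i$ be the integer nearest to $(y_{r_i}-y_{\hat r_i})/\sigma$. By the mean value theorem,
$$|n_i|\le\frac2\sigma\cdot\frac{|r_i-\hat r_i|}d\,\psi_i,\qquad\psi_i=\max\left\{\frac1{F'(y_{r_i})},\frac1{F'(y_{\hat r_i})}\right\}.$$
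Both rankings are permutations, so
$$\frac1d\sum_i\psi_i^{1/3}\le\frac2d\sum_jF'(y_j)^{-1/3}\le4\int_0^\infty F'(y)^{2/3}\,dy<\infty .$$
On the event $\Delta(x)\le\Delta$, Hölder's inequality gives $\frac1d\sum_i|n_i|^{1/4}\le C(\Delta/\sigma)^{1/4}$ for an absolute constant $C$.

For every $\theta>0$, the number of integer vectors with $\frac1d\sum_i|n_i|^{1/4}\le\zeta$ is at most
$$\Big(e^{\theta\zeta}\sum_{n\in\mathbb Z}e^{-\theta|n|^{1/4}}\Big)^d .$$
Choosing $\theta$ large and then $\zeta$ small makes this at most $2^d$. So if $\sigma=C'\Delta$ for a large absolute constant $C'$, the vector $(n_i)$ costs at most one bit per weight. The signs of the $w_i$ cost one more.

The new decoder makes the same $t$ queries and outputs the vector with entries $\mathrm{sign}(w_i)(y_{\hat r_i}+\sigma n_i)$. With high probability, its squared error per weight is at most $\sigma^2/4+o(1)$. Hence $D_t(b+2)\le(C'\Delta)^2/4$. ∎
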